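# A SHORT CONVERGENCE PROOF FOR THE TRAHAN–POLAK DERIVATIVE-FREE ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of the convergence theorem of Trahan and Polak for their derivative-free method of feasible directions. The method treats smooth problems with constraints distributed over a compact interval. The proof assumes, as they do, finite sets of active and nearly active maximizers, uniformly convergent gradient estimates, and bounded level sets of the constraint violation. It consists of a telescoping identity and a passage to the limit in the last test that the algorithm rejects.

## I. Introduction

Following Polak and Mayne [1], design specifications that must hold over a range of times or frequencies are commonly modeled by the problem

$$\min\{f^0(z)\mid g^j(z)\le 0,\ j\in\underline p;\ \ f^j(z)\le 0,\ j\in\underline m\},\tag{1}$$

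where $z\in\mathbb R^n$, $\underline p=\{1,\dots,p\}$, $\underline m=\{1,\dots,m\}$, and

$$f^j(z)=\max_{\omega\in\Omega}\phi^j(z,\omega)\tag{2}$$

for a compact interval $\Omega$. The method of Gonzaga, Polak and Trahan [2] builds its search directions from the gradients of $\phi^j$ at certain local maximizers in $\omega$. Like the phase I–phase II methods of [3], it allows an infeasible start. Trahan and Polak [4] replaced the gradients by estimates of adaptive precision and added a coordinate search. Their main result [4, Theorem 2] holds under the assumptions recalled in Section II. It says that the last iterate, if there is one, and otherwise every accumulation point of the iterates, satisfies a first-order optimality condition.

The proof in [4] adapts an algorithm model from [5]. To apply the model, one must show that the decrease is bounded away from zero throughout a ball about any nonstationary point. This takes six propositions and draws on five further results from a chapter that is not included in the memorandum. The key lemma is written out only for strictly feasible points. Polak and He [6] later simplified the analysis of phase I–phase II methods, but for a new algorithm with a single step length rule. Larson, Menickelly and Zebiane [7] analyze a derivative-free trust-region method of feasible directions, with finitely many constraints, Lipschitz gradients and a feasible start. Neither result covers the algorithm of [4], for which we know of no proof other than that of its authors.

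In this paper we prove the theorem for the unchanged algorithm, without an estimate of decrease on a ball. We count rejected passes of the algorithm along with accepted ones, so that finite and infinite runs need no separate treatment. A telescoping identity shows that the product of the activity tolerance and the step length tends to zero. If the tolerance tends to zero along a convergent subsequence, the last rejected tolerance yields the optimality condition in the limit. If it does not, the last rejected step length yields a contradiction. The cost is treated as one more index alongside the constraints, so the same argument covers interior, boundary and infeasible limit points.

The ingredients have precedents. Left local maximizers come from [2], and our Lemma 1 is an index-set form of the approximation property quoted in [4] as Proposition 2.2. Potentials that add a step-size term to the cost are familiar in derivative-free optimization [8, 9]. Taking limits in a rejected Armijo step is a textbook device [10, Section 1.2], and following a maximizing index to its limit is the argument of Danskin [11]. Our contribution is to combine them into a short and complete proof of this theorem. No result from these sources is assumed.

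## II. Definitions and Assumptions

Let

$$\psi(z)=\max\{g^j(z),\ j\in\underline p;\ f^j(z),\ j\in\underline m\},\qquad \psi_0(z)=\max\{0,\psi(z)\},\tag{3}$$

and let $F=\{z\mid\psi_0(z)=0\}$ be the feasible set. We index the cost and the constraints together by the disjoint union $T=\{0\}\cup\underline p\cup(\underline m\times\Omega)$, a compact metric space, and put

$$c(z,0)=f^0(z),\qquad c(z,j)=g^j(z),\qquad c(z,(j,\omega))=\phi^j(z,\omega).\tag{4}$$

Gradients are taken with respect to $z$. The estimate of $\nabla c(z,t)$ at precision $\tau\ge0$ is written $\bar\nabla c(z,t;\tau)$. Given a constant $\gamma\ge1$, define the *slack* $s\ge0$ and the *offset* $b\ge 0$ by

$$\begin{aligned}s(z,0)&=0,& b(z,0)&=\gamma\psi_0(z),\\ s(z,t)&=\psi_0(z)-c(z,t),\qquad& b(z,t)&=0\qquad(t\ne0).\end{aligned}\tag{5}$$

We call $\omega\in\Omega$ a *left local maximizer* of $\phi^j(z,\cdot)$ if all $\omega'\in\Omega$ sufficiently near $\omega$ satisfy $\phi^j(z,\omega')\le\phi^j(z,\omega)$, with strict inequality when $\omega'<\omega$. The *active set* is

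$$A(z)=\{t\in T\mid s(z,t)=0\}.\tag{6}$$

For $\varepsilon\ge0$, the *working set* $W_\varepsilon(z)$ consists of the $t\in T$ with $s(z,t)\le\varepsilon$, except that a pair $(j,\omega)$ is admitted only if $\omega$ is a left local maximizer of $\phi^j(z,\cdot)$. Both sets contain the index $0$.

In this notation the hypotheses of [4], with their original numbers, read as follows.

**Assumption 1.** The functions $c$ and $\nabla c$ are continuous on $\mathbb R^n\times T$. □

**Assumption 2.** Each set $A(z)$ is finite. □

**Assumption 3.** Each set $W_\varepsilon(z)$, $\varepsilon>0$, is finite. □

**Assumption 4.** For each $z$, the convex hull of $\{\nabla c(z,t)\mid t\in A(z),\ t\ne0\}$ does not contain the origin. □

**Assumption 5.** The estimates are exact for $\tau=0$, and $\bar\nabla c(z,t;\tau)\to\nabla c(z,t)$ as $\tau\to0$, uniformly for $t\in T$ and $z$ in any compact set. □

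**Assumption 6.** Each $\bar\nabla c(\cdot,\cdot;\tau)$ is continuous. □

**Assumption 7.** Each set $\{z'\mid\psi_0(z')\le\psi_0(z)\}$ is bounded. □

We never use Assumption 6, and we use Assumption 4 only in Appendix A. Since $\Omega$ is compact, $\psi$, $s$ and $b$ are continuous. In [4], $\Omega$ is described only as an interval, but the continuity of $\psi$ is used throughout. Appendix A shows that the theorem is false if compactness is omitted.

The directions are computed from the affine functions

$$\ell(z,t,h)=\langle\nabla c(z,t),h\rangle-b(z,t),\qquad \bar\ell(z,t,h;\tau)=\langle\bar\nabla c(z,t;\tau),h\rangle-b(z,t).\tag{7}$$

There are two variants, selected by $\pi\in\{1,2\}$. For $\pi=1$, let $\kappa(h)$ be $0$ if $\|h\|_\infty\le1$ and $+\infty$ otherwise. For $\pi=2$, let $\kappa(h)=\frac12\|h\|^2$. Set

$$\bar\theta_\varepsilon(z;\tau)=\min_h\Big\{\kappa(h)+\max_{t\in W_\varepsilon(z)}\bar\ell(z,t,h;\tau)\Big\},\tag{8}$$

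$$\theta(z)=\min_h\Big\{\kappa(h)+\max_{t\in A(z)}\ell(z,t,h)\Big\}.\tag{9}$$

These are linear or strictly convex programs, and their minima are attained. The working sets grow with $\varepsilon$, and $h=0$ is always allowed, so

$$\bar\theta_0(z;\tau)\le\bar\theta_\varepsilon(z;\tau)\le0,\qquad\theta(z)\le0.\tag{10}$$

A point is *desirable* if it belongs to $\Delta=\{z\mid\theta(z)=0\}$. This is the set used in [4]. Indeed, by Assumption 2 every active $\omega$ is a strict local maximizer, so $W_0(z)=A(z)$ and $\theta(z)=\bar\theta_0(z;0)$. Appendix A verifies that $\Delta$ does not depend on $\pi$.

We need one fact about left local maximizers.

**Lemma 1.** Suppose Assumptions 1 and 2 hold. If $x_k\to z$, $\varepsilon>0$ and $t\in A(z)$, then there are indices $t'_k\to t$ such that $t'_k\in W_\varepsilon(x_k)$ for all large $k$.

*Proof.* If $t\in\{0\}\cup\underline p$, take $t'_k=t$. If $t=(j,\omega)$, Assumption 2 provides an $r>0$ such that $\omega$ is the only maximizer of $\phi^j(z,\cdot)$ on $I=\Omega\cap[\omega-r,\omega+r]$. Take $t'_k=(j,\omega_k)$, where $\omega_k$ is the *smallest* maximizer of $\phi^j(x_k,\cdot)$ on $I$. Each accumulation point of $\{\omega_k\}$ maximizes $\phi^j(z,\cdot)$ on $I$, so $\omega_k\to\omega$. For large $k$, therefore, $I$ is a neighborhood of $\omega_k$ in $\Omega$, and $\omega_k$ is a left local maximizer. In both cases $s(x_k,t'_k)\to s(z,t)=0<\varepsilon$. □

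## III. A Model for the Precision Rule

The algorithm accepts a proposed decrease if it is large relative to the precision parameter, and otherwise halves that parameter. The next lemma takes the place of the algorithm model of [4].

**Lemma 2.** Let $\alpha>0$, and let $\{v_k\}$, $\{d_k\}$, $\{\tau_k\}$ be real sequences with $\{v_k\}$ bounded below, $\tau_k>0$, and

$$(v_{k+1},\tau_{k+1})=\begin{cases}(v_k-d_k,\ \tau_k)&\text{if }d_k\ge\alpha\tau_k,\\(v_k,\ \tau_k/2)&\text{otherwise.}\end{cases}\tag{11}$$

Then $\max\{d_k,\alpha\tau_k\}\to0$.

*Proof.* The sequence $P_k=v_k+2\alpha\tau_k$ is bounded below, and in both cases of (11),

$$P_k-P_{k+1}=\max\{d_k,\alpha\tau_k\}>0.\tag{12}$$

Hence $\{P_k\}$ converges and its differences tend to zero. □

## IV. The Algorithm

The algorithm of [4] calls two local searches, $S_1(x,\tau)$ and $S_2(x,\tau)$. Each starts at $x$ with mesh size $\rho=\tau\hat\rho$, where $\hat\rho>0$ is fixed. It scans the displacements $\rho e_1,-\rho e_1,\dots,\rho e_n,-\rho e_n$, makes the first improving move, and begins the scan again. When no move is improving, it returns the current point if $\rho\le\tau$, and otherwise halves $\rho$ and continues.

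For $S_1$, which starts in $F$, a move is improving if it stays in $F$ and strictly lowers $f^0$. For $S_2$, a move is improving if it strictly lowers $\psi_0$.

We group the steps of the main algorithm into *passes*. The step numbers of [4] are shown in parentheses.

**The Algorithm**

*Data:* $\alpha_1,\alpha_2,\beta\in(0,1)$; $\gamma\ge1$; $\delta,\varepsilon_0,\tau_0>0$; $\lambda_{\min}\in(0,1]$; $\lambda_0>\lambda_{\min}$; $y_0\in\mathbb R^n$; $\pi\in\{1,2\}$.

*Step 0* (0–1): The first iterate is $z_0=S_1(y_0,\tau_0)$ if $y_0\in F$, and $z_0=S_2(y_0,\tau_0)$ otherwise. Put $(x_1,\tau_1)=(z_0,\tau_0)$.

Pass $k=1,2,\dots$ starts from $(x,\tau)=(x_k,\tau_k)$. It uses $(V,S)=(f^0,S_1)$ if $x\in F$, and $(V,S)=(\psi,S_2)$ otherwise.

*Step 1* (2–7): If $\bar\theta_0(x;\tau)=0$, put $y=x$ and go to Step 4. Otherwise select the first $\varepsilon$ among $\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots$ for which

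$$\bar\theta_\varepsilon(x;\tau)\le-\delta\varepsilon,\tag{13}$$

and let $h$ be any minimizer of the corresponding program (8).

*Step 2* (8–12): Try $\lambda=\lambda_0,\beta\lambda_0,\beta^2\lambda_0,\dots$ until

$$V(x+\lambda h)-V(x)\le-\alpha_1\delta\varepsilon\lambda,\qquad\text{and }x+\lambda h\in F\text{ if }x\in F.\tag{14}$$

If a trial $\lambda$ is rejected and $\beta\lambda<\tau\lambda_{\min}$, abandon the search, put $y=x$ and go to Step 4.

*Step 3* (13–14): Put $y=S(x+\lambda h,\tau)$.

*Step 4* (15–16): If $V(x)-V(y)\ge\alpha_2\tau$, append $y$ to the sequence of iterates $\{z_i\}$ and put $(x_{k+1},\tau_{k+1})=(y,\tau)$. Otherwise put $(x_{k+1},\tau_{k+1})=(x,\tau/2)$. □

Step 1 agrees with steps 2–7 of [4] because, by (10), the exit at step 6 is taken exactly when $\bar\theta_0(x;\tau)=0$. The undeclared constant $\alpha$ in step 11 of [4] is read as $\alpha_1$. As in the analysis of [4], the estimates used in a pass are $\bar\nabla c(x,t;\tau)$, at the current point and precision.

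Write $\varepsilon_k,h_k,\lambda_k,y_k$ for the quantities selected in pass $k$. We put $\varepsilon_k=0$ if no tolerance is selected, and $\lambda_k=0$ if no step length is accepted.

**Lemma 3.** Under Assumptions 1–3 and 7, Step 0 and every pass terminate. Moreover, with the function $V$ of pass $k$,

$$\psi_0(y_k)\le\psi_0(x_k),\qquad V(x_k)-V(y_k)\ge\alpha_1\delta\varepsilon_k\lambda_k.\tag{15}$$

*Proof.* A local search never increases $\psi_0$, so it stays in a bounded set. For each of its finitely many mesh sizes $\rho$, it visits distinct points of a translate of $\rho\mathbb Z^n$. Hence it terminates. Since $W_{\varepsilon_0}(x)$ is finite, $W_\varepsilon(x)=W_0(x)$ for small $\varepsilon$. Thus (13) holds for small $\varepsilon$ whenever $\bar\theta_0(x;\tau)<0$, and Step 1 terminates. Step 2 terminates because $\tau\lambda_{\min}>0$.

If $\lambda_k=0$, then $y_k=x_k$ and (15) is trivial. Otherwise (14) gives (15) with $x_k+\lambda_kh_k$ in place of $y_k$, and Step 3 increases neither $\psi_0$ nor $V$. For $S_1$ this is immediate. A move of $S_2$ lowers $\psi_0$, so it starts at a point where $\psi=\psi_0>0$, and it lowers $\psi$ as well. □

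We are ready to prove Theorem 2 of [4].

**Theorem 1.** Let $\Omega$ be a compact interval, and suppose Assumptions 1, 2, 3, 5 and 7 hold. For either value of $\pi$ and any $y_0$, the last element of $\{z_i\}$ is desirable if the sequence is finite, and every accumulation point of $\{z_i\}$ is desirable if it is infinite.

*Proof.* By Lemma 3 there are infinitely many passes. The sequence $\{x_k\}$ lists the $z_i$ in order, with repetitions, and it repeats the last one forever if $\{z_i\}$ is finite. It therefore suffices to show that every accumulation point $z$ of $\{x_k\}$ is desirable.

By (15), $\psi_0(x_k)$ is nonincreasing. So the $x_k$ lie in a compact set, and they remain in $F$ once they enter it. Hence all passes from some point on use the same function $V$, and $\{V(x_k)\}$ is bounded. Apply Lemma 2 to these passes, with $v_k=V(x_k)$, $d_k=V(x_k)-V(y_k)$ and $\alpha=\alpha_2$. Together with (15), it gives

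$$\tau_k\to0,\qquad\varepsilon_k\lambda_k\to0.\tag{16}$$

From now on, $k$ runs through a subsequence along which $x_k\to z$, and we refine it without changing notation. Abbreviate $\bar\ell_k(t,h)=\bar\ell(x_k,t,h;\tau_k)$. By (16) and Assumptions 1 and 5,

$$\bar\ell_k(t_k,u_k)\to\ell(z,t,u)\qquad\text{whenever }t_k\to t\text{ and }u_k\to u.\tag{17}$$

Since $\varepsilon_k\in\{0,\varepsilon_0,\varepsilon_0/2,\dots\}$, we may suppose that $\varepsilon_k$ either tends to zero or is a positive constant.

*Case 1:* $\varepsilon_k\to0$. For large $k$ we have $\bar\theta_{2\varepsilon_k}(x_k;\tau_k)\ge-2\delta\varepsilon_k$. Indeed, either the tolerance $2\varepsilon_k$ was rejected by (13), or $\varepsilon_k=0$ and both sides vanish. Fix any $h$ with $\kappa(h)<\infty$. By (8), there are $t_k\in W_{2\varepsilon_k}(x_k)$ with

$$\kappa(h)+\bar\ell_k(t_k,h)\ge-2\delta\varepsilon_k.\tag{18}$$

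We may suppose $t_k\to t$. Since $s(x_k,t_k)\le2\varepsilon_k$, we have $t\in A(z)$. By (17) and (18), $\kappa(h)+\ell(z,t,h)\ge0$. As $h$ was arbitrary, $\theta(z)\ge0$, and so $z\in\Delta$.

*Case 2:* $\varepsilon_k=\varepsilon>0$. We show that this cannot occur. By (13) and $\kappa\ge0$,

$$\bar\ell_k(t,h_k)\le-\delta\varepsilon-\kappa(h_k)\le-\delta\varepsilon\qquad\text{for all }t\in W_\varepsilon(x_k).\tag{19}$$

The $h_k$ are bounded. This is clear for $\pi=1$. For $\pi=2$, taking $t=0$ in (19) gives $\frac12\|h_k\|^2\le\|\bar\nabla c(x_k,0;\tau_k)\|\,\|h_k\|+\gamma\psi_0(x_k)$, where the coefficients are bounded. We may thus suppose $h_k\to h$.

By (16), $\lambda_k\to0$, so for large $k$ some trial step length is rejected. Let $\mu_k$ be the last one rejected. Either $\beta\mu_k=\lambda_k$ or $\beta\mu_k<\tau_k\lambda_{\min}$, so $\mu_k\to0$. Put $w_k=x_k+\mu_kh_k$ and $a=\alpha_1\delta\varepsilon$. The failure of (14) provides an index $t_k$ such that

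$$c(w_k,t_k)-c(x_k,t_k)>s(x_k,t_k)-a\mu_k.\tag{20}$$

Namely, if $x_k$ and $w_k$ both lie in $F$, the test on the cost has failed, and we take $t_k=0$. In every other case $\psi(w_k)>\psi_0(x_k)-a\mu_k$, and we take $t_k\neq0$ with $c(w_k,t_k)=\psi(w_k)$.

We may suppose $t_k\to t$. The limit of (20) is $0\ge s(z,t)$, so $t\in A(z)$. Also $b(x_k,t_k)=0$, because $t_k=0$ only when $x_k\in F$; hence $b(z,t)=0$. Now drop the nonnegative slack from (20) and divide by $\mu_k$. The mean value theorem gives $\langle\nabla c(\xi_k,t_k),h_k\rangle>-a$ for some $\xi_k$ on the segment from $x_k$ to $w_k$. In the limit,

$$\ell(z,t,h)\ge-\alpha_1\delta\varepsilon.\tag{21}$$

On the other hand, Lemma 1 supplies $t'_k\to t$ with $t'_k\in W_\varepsilon(x_k)$ for large $k$. Inserting these indices in (19) and using (17), we get $\ell(z,t,h)\le-\delta\varepsilon$. This contradicts (21), since $\alpha_1<1$. □

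## V. Conclusions

The convergence theorem of Trahan and Polak follows from the identity (12) and two limits, one for each backtracking loop of the algorithm. The algorithm model of [4], its uniform comparisons of directional derivatives, and its separate treatment of interior and boundary points are all unnecessary. So is the continuity of the gradient estimates.

The proof also shows how little is required of the other components. The left local maximizers enter only through the finiteness of the working sets, the equality $W_0(z)=A(z)$, and Lemma 1. The local searches may be replaced by any terminating procedures that increase neither $\psi_0$ nor the current function $V$.

## Appendix A

Neither item in this appendix is used in the proof of Theorem 1. The first is the standard interpretation of $\Delta$; compare [4, Lemma 3].

**Proposition 1.** Under Assumptions 1 and 2, the set $\Delta$ is the same for $\pi=1$ and $\pi=2$. If Assumption 4 also holds, then every $z\in\Delta$ is feasible, and $-\nabla f^0(z)$ is a nonnegative combination of the gradients of the constraints active at $z$.

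*Proof.* Let $\sigma(h)=\max_{t\in A(z)}\ell(z,t,h)$. Since $b\ge0$, we have $\sigma(rh)\le r\sigma(h)$ for $0<r\le1$, while $\kappa(rh)=o(r)$ as $r\to0$. Hence, for either $\pi$, $z\in\Delta$ if and only if $\sigma(h)\ge0$ for all $h$.

Suppose $z\notin F$. By Assumption 4 and separation, some $h$ satisfies $\langle\nabla c(z,t),h\rangle<0$ for all $t\in A(z)\setminus\{0\}$. After $h$ is shortened, also $\langle\nabla f^0(z),h\rangle<\gamma\psi_0(z)$. Then $\sigma(h)<0$, so $z\notin\Delta$.

Thus every $z\in\Delta$ is feasible and has $b(z,\cdot)=0$. By separation, $\sigma\ge0$ then implies that the origin is a convex combination of the $\nabla c(z,t)$, $t\in A(z)$. By Assumption 4, the weight of $t=0$ is positive. □

**Example.** Compactness of $\Omega$ cannot be omitted from Theorem 1. Take $n=m=p=1$, $\Omega=[0,\infty)$, exact gradients, and

$$f^0(z)=z,\qquad g^1(z)=-1,\qquad\phi^1(z,\omega)=-1+(2+z^2)(z\omega)^2e^{1-(z\omega)^2}.\tag{A1}$$

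For $z\ne0$, the only left local maximizer is the global maximizer $\omega=1/|z|$, where $\phi^1=1+z^2$ and $\nabla_z\phi^1=2z\ne0$. For $z=0$, we have $\phi^1\equiv-1$, the only left local maximizer is $\omega=0$, and no constraint is active. Assumptions 1–7 therefore hold, and $F=\{0\}$. Started at $0$, the algorithm never moves, although $\theta(0)=\min_h\{\kappa(h)+h\}<0$. □
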